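# Complete randomness of a count-min sketch bucket: sharp bounds for i.i.d. and Zipf data streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian nonparametric versions of the count-min sketch model the tokens in a bucket through a completely random measure (CRM) or its normalization. We determine when this model is correct for tokens drawn i.i.d. from a fixed distribution $P$ and hashed perfectly at random into $J$ buckets. For a stream of Poisson length with mean $n$, consider the law of one bucket's frequency profile. Its Hellinger distance from the class of all mixtures of CRM models is $\min\{1,\sqrt{d_n(P)}/J\}$ up to absolute constants, with $d_n(P)$ explicit. Thus a suitable CRM is asymptotically correct for every $P$ exactly when $n=o(J^6)$, and for Zipf's law with exponent $s>1$ exactly when $n=o(J^{4+2s})$.

For normalized CRMs we prove a finite de Finetti theorem. If $P$ has infinite support, the profile of the first $m$ tokens in a bucket is within total variation distance $Cm^{1/5}/J$ of that of a sample from a normalized CRM. In the worst case no mixture improves this order, provided $J$ is large and $C(\log J)^5\le m\le J^5$. Under Zipf's law the exact order is $\min\{1,m^{1/(4+s)}/J\}$ for large $m$ and $J$. The main tool is a two-sided, dimension-free Hellinger bound for multivariate Poisson approximation.

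## 1 Introduction

The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) hashes a stream of tokens into $J$ buckets and stores one counter per bucket. To recover a frequency from a counter, one needs a model for the symbols that share the bucket. Cai et al. (2018) obtained such a model from a Dirichlet process (DP) prior. Dolera et al. (2021) carried this Bayesian nonparametric (BNP) approach to power-law streams with the normalized inverse Gaussian process (NIGP). Other priors are treated by Dolera et al. (2023) and Beraha et al. (2024, 2025).

Dolera et al. (2021) build on the *restriction property*: the prior induced on a bucket is the original prior with its mass parameter divided by $J$. They remark that homogeneous normalized completely random measures (hNCRMs) are the only discrete priors they know with this property. In their approach the Poisson structure of a bucket is inherited from the prior. Hashing has randomness of its own, however, so this structure may appear even when the data distribution is fixed. We ask when it does, and at what point no CRM prior, with any hyperprior, can describe the bucket.

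We answer this for i.i.d. streams and perfectly random hashing. Our first theorem concerns streams of Poisson length. For every distribution, mean length and width, it gives the Hellinger distance from the bucket to the class of all CRM mixtures up to absolute constants. The order is attained by the CRM whose Lévy measure lists the probabilities of the symbols.

Our second theorem concerns hNCRMs and distributions of infinite support. It bounds the total variation error for $m$ tokens in a bucket by $Cm^{1/5}/J$. Geometric distributions show that this is optimal for large $J$ and $C(\log J)^5\le m\le J^5$. For Zipf's law the exponent becomes $1/(4+s)$.

The qualitative fact that heavy thinning leads to mixed Poisson processes is classical (Kallenberg, 1975). Thinning of random partitions is studied by Starr et al. (2012) and Pitman (2018). The closest quantitative results are the multivariate Poisson approximation bounds of Barbour (1988) and Roos (1999, 2017). Those bounds are governed by the trace of an overlap matrix, or by a truncated version of it. We show that the Hellinger error is governed by its Hilbert–Schmidt norm. For $k$ well separated frequency classes of at least $J$ symbols each, this replaces $k/J$ by $\sqrt k/J$.

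Roos (2017) notes that no upper and lower total variation bounds matching up to an absolute constant were known for this approximation. We obtain such bounds in Hellinger distance, and our lower bound holds against every mixed Poisson law. Sharp bounds for informational distances in dimension one are given by Bobkov et al. (2019).

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A–D.

## 2 A BNP view of a bucket

Let $P=\sum_i p_i\delta_{v_i}$ be a fixed distribution on a space of symbols $\mathcal V$, with $p_1\ge p_2\ge\cdots$, and let the tokens be i.i.d. from $P$. The hash function $h:\mathcal V\to\{1,\dots,J\}$, with $J\ge2$, is perfectly random and independent of the stream. Hence the indicators $\xi_i=\mathbf 1\{h(v_i)=1\}$ are i.i.d. Bernoulli with parameter $q=1/J$.

Up to the names of its symbols, the content of the first bucket is described by its *profile* $\mathbf M=(M_r)_{r\ge1}$. Here $M_r$ is the number of symbols in the bucket with frequency $r$. The stored counter is $|\mathbf M|=\sum_r rM_r$.

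We write $e_r$ for the $r$-th unit vector and $\pi_r(z)=e^{-z}z^r/r!$. For a summable nonnegative sequence $\mu$, we write $\mathrm{Po}(\mu)$ for the law of independent Poisson variables with means $\mu_r$. We use the total variation distance $d_{\rm TV}$ and the Hellinger distance $H$, defined by
$$H(\mathsf P,\mathsf Q)^2=\sum_{\mathbf m}\Big(\sqrt{\mathsf P(\mathbf m)}-\sqrt{\mathsf Q(\mathbf m)}\Big)^2 .$$
They satisfy $H^2/2\le d_{\rm TV}\le H$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $s$ in statements about Zipf's law $\mathcal Z_s$, for which $p_i=i^{-s}/\zeta(s)$ and $s>1$.

A homogeneous CRM is specified by a diffuse base probability measure, a drift $\beta\ge0$, and a Lévy measure $\rho$ with $\int\min\{1,w\}\rho(\mathrm dw)<\infty$. In the *CRM model*, the tokens form a Poisson process whose intensity is $n$ times the CRM. By the Poisson marking theorem, the profile of a bucket then has law $\mathrm{Po}(\mu)$ with
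$$\mu_r=q\int\pi_r(nw)\,\rho(\mathrm dw)+qn\beta\,\mathbf 1\{r=1\}.\tag{1}$$
Let $\mathcal C$ be the class of all mixtures of laws $\mathrm{Po}(\mu)$. It contains the bucket law of every CRM model, under any hyperprior on $(\rho,\beta)$.

If $\rho$ has infinite mass or $\beta>0$, dividing the CRM by its total mass gives an hNCRM. The restriction property says that the tokens in a bucket are then a sample from the hNCRM with parameters $(\rho/J,\beta/J)$. Let $\mathcal N_m$ be the class of laws of the profile of $m$ tokens sampled from a mixture of hNCRMs. It covers the DP, the NIGP and all normalized generalized gamma processes. It also covers the Pitman–Yor processes with nonnegative mass parameter (Pitman and Yor, 1997).

## 3 Complete randomness of a hashed data stream

### 3.1 CRM priors

Each symbol contributes either a unit vector or zero to the profile. We begin with a general result on sums of this kind.

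**Proposition 1.** *Let $Y_1,Y_2,\dots$ be independent, with $Y_i=e_r$ with probability $y_{ir}$ for $r\ge1$, and $Y_i=0$ otherwise. Assume $\sum_{i,r}y_{ir}<\infty$, and let $\mathsf B$ be the law of $\sum_iY_i$. With $0/0=0$, put*
$$\Lambda_r=\sum_iy_{ir},\qquad \varepsilon^2=\sum_{r,t}\frac{\big(\sum_iy_{ir}y_{it}\big)^2}{\Lambda_r\Lambda_t}.$$
*Then $H(\mathsf B,\mathrm{Po}(\Lambda))\le5\varepsilon$, and every $\mathsf Q\in\mathcal C$ satisfies*
$$H(\mathsf B,\mathsf Q)\ge c\min\{1,\varepsilon\},\qquad d_{\rm TV}(\mathsf B,\mathsf Q)\ge1-C\varepsilon^{-1/2}.$$

See Appendix A. Now let the stream have Poisson length with mean $n$, and let $\mathsf B_{n,J}(P)$ be the law of the profile of the first bucket. Define
$$\lambda_r=\sum_i\pi_r(np_i),\qquad \lambda_{rt}=\sum_i\pi_r(np_i)\pi_t(np_i),\qquad d_n(P)=\sum_{r,t\ge1}\frac{\lambda_{rt}^2}{\lambda_r\lambda_t}.$$
Thus $\lambda_{rt}$ is the expected number of symbols that have frequency $r$ in one stream and frequency $t$ in an independent replicate. The quantity $d_n(P)$ is an effective number of frequency classes that the stream can tell apart. It does not depend on $J$.

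By (1), $\mathrm{Po}(\lambda/J)$ is the bucket law of the CRM model with no drift and Lévy measure
$$\rho_P=\sum_i\delta_{p_i}.$$

**Theorem 2.** *For every discrete $P$, every $n>0$ and every $J\ge2$, the law $\mathsf B=\mathsf B_{n,J}(P)$ satisfies*
$$c\min\Big\{1,\frac{\sqrt{d_n(P)}}J\Big\}\le\inf_{\mathsf Q\in\mathcal C}H(\mathsf B,\mathsf Q)\le H\big(\mathsf B,\mathrm{Po}(\lambda/J)\big)\le\frac{5\sqrt{d_n(P)}}J$$
*and*
$$\inf_{\mathsf Q\in\mathcal C}d_{\rm TV}(\mathsf B,\mathsf Q)\ge1-C\Big(\frac{J^2}{d_n(P)}\Big)^{1/4}.$$

The theorem is Proposition 1 with $y_{ir}=q\pi_r(np_i)$, for which $\varepsilon^2=q^2d_n(P)$.

It follows that, along any sequence of triples $(P,n,J)$, some CRM mixture is asymptotically correct if and only if $d_n(P)=o(J^2)$. If $d_n(P)/J^2\to\infty$, the bucket is asymptotically singular to all of them.

When $J\to\infty$, both conclusions also hold for a stream of exactly $n$ tokens. Indeed, given $h$, the counter is then Binomial$(n,T)$ with $T=\sum_i\xi_ip_i$. This law is within total variation distance $T$ of Poisson$(nT)$ (Barbour and Hall, 1984), and $\mathbb ET=1/J$.

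### 3.2 Power-law data streams

The next proposition evaluates $d_n(P)$ in the worst case and under Zipf's law. It also gives a range in which a parametric prior suffices. See Appendix B.

**Proposition 3.** *Let $n\ge1$.*

1. *Every $P$ has $d_n(P)\le3n^{1/3}$. For $n\ge C$, some $P$ has $d_n(P)\ge cn^{1/3}$.*
2. *For $n\ge C$, we have $cn^{1/(2+s)}\le d_n(\mathcal Z_s)\le3n^{1/(2+s)}$.*
3. *Let $\sigma=1/s$, and let $\mathsf Q_\sigma$ be the bucket law of the $\sigma$-stable CRM model, with $\rho(\mathrm dw)=\sigma\zeta(s)^{-\sigma}w^{-1-\sigma}\mathrm dw$ and no drift. Then*
$$H(\mathsf B_{n,J}(\mathcal Z_s),\mathsf Q_\sigma)^2\le Cn^{1/(2+s)}/J.$$

As $J\to\infty$, CRM models are therefore correct uniformly over $P$ if and only if $n=o(J^6)$. They are correct for $\mathcal Z_s$ if and only if $n=o(J^{4+2s})$. In the smaller range $n=o(J^{2+s})$, the stable prior with index $1/s$ is already correct.

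The upper bound is informative at practical sizes. Dolera et al. (2021) sketch a corpus of about $6.4\times10^6$ tokens with $J=12000$. For any i.i.d. stream of that length, a bucket is within total variation distance $0.011$ of a CRM model.

### 3.3 Normalized CRM priors

The restriction property concerns the distribution of tokens inside a bucket, whose total mass is normalized away. This removes the scale from the problem, so the lower bounds of Theorem 2 no longer apply.

Assume that $P$ has infinite support, so that the bucket eventually receives $m$ tokens. Let $\mathsf S_{m,J}(P)$ be the law of the profile of the first $m$ of them, and put
$$\Delta_{m,J}(P)=\inf_{\mathsf Q\in\mathcal N_m}d_{\rm TV}\big(\mathsf S_{m,J}(P),\mathsf Q\big).$$

**Theorem 4.**

1. *For every $P$ with infinite support, every $m\ge1$ and every $J\ge2$,*
$$\Delta_{m,J}(P)\le C\,\frac{m^{1/5}}J .$$
2. *If $J\ge C$ and $m\ge C(\log J)^5$, there is a geometric distribution $P$, depending on $m$ and $J$, with*
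$$\Delta_{m,J}(P)\ge c\min\Big\{1,\frac{m^{1/5}}J\Big\}.$$
3. *For every $s>1$ and all $m,J\ge C$,*
$$c\min\Big\{1,\frac{m^{1/(4+s)}}J\Big\}\le\Delta_{m,J}(\mathcal Z_s)\le C\,\frac{m^{1/(4+s)}}J .$$

*Both upper bounds are achieved by the single hNCRM with Lévy measure $\rho_P/J$ and no drift.*

See Appendix C for the upper bounds and Appendix D for the lower bounds.

Theorem 4 is an analogue, for the restriction property, of the finite de Finetti theorem of Diaconis and Freedman (1980). Averaging part 1 over $P$ shows that, under any prior on distributions with infinite support, a bucket is within $Cm^{1/5}/J$ of $\mathcal N_m$.

In particular, suppose that a family of such priors, indexed by a mass $\alpha\in(0,\infty)$, has the restriction property. Its member with mass $\alpha$ is a bucket of its member with mass $J\alpha$, for every $J$. Hence the profile of $m$ tokens from any member has its law in the closure of $\mathcal N_m$. This supports the remark of Dolera et al. (2021), once mixtures and limits are allowed.

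## 4 Discussion

Over a wide and now precisely known range, the Poisson structure that BNP sketches assume in a bucket is produced by hashing itself. What remains to be modelled is the Lévy measure. Our approximating measure $\rho_P$ depends on $P$, and we have not addressed its estimation from the sketch.

With $N$ independent hash functions, each other symbol collides with a given query in some row with probability $q=1-(1-1/J)^N$. Proposition 1 therefore also applies to the profile of all symbols that collide with the query. Our results do not describe the joint law of the entire sketch.

Two questions remain open. For general $P$, Theorem 2 determines the Hellinger distance, but it places the total variation distance only between that distance and half its square. For normalized priors, we have matching bounds for Zipf's law and in the worst case, but no formula valid for every $P$.

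## Appendix A: Proof of Proposition 1

Discard the indices $r$ with $\Lambda_r=0$, and write $y_i=(y_{ir})_r$.

**Upper bound.** We compare a $\chi^2$ divergence with a decoupled Gaussian chaos. The last comparison step is the one used for the Hanson–Wright inequality (Rudelson and Vershynin, 2013). A similar overlap matrix controls the $\chi^2$ divergence of permutation mixtures in Han and Niles-Weed (2024).

We may assume that $i$ and $r$ range over finite sets. Indeed, under truncation both laws converge in total variation. Also $\varepsilon$ converges by dominated convergence, since the $(r,t)$ term of $\varepsilon^2$ is at most $\sum_iy_{ir}y_{it}$.

Put $y(x)=\sum_ix_iy_i$, and define $\mathrm{Po}(y(x))(\mathbf m)$ for complex $x$ by the usual formula. Its generating function is $\prod_i\exp\{x_i\sum_ry_{ir}(z_r-1)\}$. Let $\mathcal L_x$ apply the functional $\varphi\mapsto\varphi(0)+\varphi'(0)$ in each variable $x_i$. Comparing generating functions gives $\mathsf B=\mathcal L_x\mathrm{Po}(y(x))$.

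Let $G_{ij}=\sum_ry_{ir}y_{jr}/\Lambda_r$. Then $G_{ij}\ge0$ and $\sum_{i,j}G_{ij}^2=\varepsilon^2$. Summing the Poisson series gives
$$\sum_{\mathbf m}\frac{\mathrm{Po}(y(x))(\mathbf m)\,\mathrm{Po}(y(x'))(\mathbf m)}{\mathrm{Po}(\Lambda)(\mathbf m)}=\exp\{(x-\mathbf 1)^{\top}G(x'-\mathbf 1)\},$$
with locally uniform convergence. Therefore
$$1+\chi^2:=\sum_{\mathbf m}\frac{\mathsf B(\mathbf m)^2}{\mathrm{Po}(\Lambda)(\mathbf m)}=\mathcal L_x\mathcal L_{x'}\exp\{(x-\mathbf 1)^{\top}G(x'-\mathbf 1)\}.$$

The exponential is a power series in the variables $x_i-1$ and $x_j'-1$ with nonnegative coefficients. The functional sends $(x_i-1)^k$ to $(-1)^k(1-k)$. Let $X$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. Then
$$\mathbb EX^k=\frac{2^k+2(-1)^k}3\ge|1-k|\qquad\text{for all }k\ge0 .$$
Comparing term by term gives $1+\chi^2\le\mathbb E\exp(\mathbf X^{\top}G\mathbf X')$, where all coordinates of $\mathbf X$ and $\mathbf X'$ are independent copies of $X$.

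By Hoeffding's lemma, $\mathbb Ee^{\theta X}\le e^{9\theta^2/8}$ for real $\theta$. So the expectation can only increase when we replace $\mathbf X$, and then $\mathbf X'$, by vectors of independent $N(0,9/4)$ variables. If $\varepsilon\le1/3$ and $\gamma_k$ are the eigenvalues of $G$, we get
$$1+\chi^2\le\prod_k\Big(1-\tfrac{81}{16}\gamma_k^2\Big)^{-1/2}\le\Big(1-\tfrac{81}{16}\varepsilon^2\Big)^{-1/2}\le1+\tfrac{81}{16}\varepsilon^2 .$$
Since $H^2\le\chi^2$, this gives $H\le9\varepsilon/4$. If $\varepsilon>1/3$, then $H\le\sqrt2\le5\varepsilon$.

**Two statistics.** The kernel $a_{rt}=\sum_iy_{ir}y_{it}/(\Lambda_r\Lambda_t)$ is positive semidefinite and takes values in $[0,1]$. Write $a(x,x')=\sum_{r,t}a_{rt}x_rx'_t$, and define
$$Z=\sum_{r,t}a_{rt}M_r(M_t-\mathbf 1_{r=t})-2a(\mathbf M,\Lambda)+a(\Lambda,\Lambda),\qquad U=\sum_{r,t}a_{rt}^2M_r(M_t-\mathbf 1_{r=t}).$$

Under $\mathsf B$, with $\bar Y_i=Y_i-y_i$,
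$$Z=\sum_{i\ne j}a(\bar Y_i,\bar Y_j)-2\sum_ia(\bar Y_i,y_i)-\varepsilon^2 .$$
The two sums are centred and uncorrelated. The first has variance at most $2\sum_{i\ne j}\mathbb E\,a(Y_i,Y_j)^2\le2\varepsilon^2$. Since $0\le a(Y_i,y_i)\le1$, we also have $\sum_i\mathbb E\,a(Y_i,y_i)^2\le\sum_ia(y_i,y_i)=\varepsilon^2$. Hence
$$\mathbb E_{\mathsf B}Z=-\varepsilon^2,\qquad\mathrm{Var}_{\mathsf B}Z\le6\varepsilon^2,\qquad\mathbb E_{\mathsf B}U\le\varepsilon^2.\tag{2}$$

Now consider $\mathrm{Po}(\mu)$ for an arbitrary $\mu$, and put
$$\delta=a(\mu-\Lambda,\mu-\Lambda)\ge0,\qquad V=\sum_{r,t}a_{rt}^2\mu_r\mu_t,\qquad g_r=a(e_r,\mu-\Lambda),\qquad S=\sum_r\mu_rg_r^2 .$$
The moment formulas for Poisson U-statistics (Last and Penrose, 2017, Chapter 12) give $\mathbb E_\mu Z=\delta$ and $\mathrm{Var}_\mu Z=4S+2V$. With $\mu g=(\mu_rg_r)_r$, two applications of the Cauchy–Schwarz inequality give
$$S^2=a(\mu g,\mu-\Lambda)^2\le\delta\,a(\mu g,\mu g)\le\delta\sqrt V\,S .$$
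The same argument applies to $U$ with $\Lambda$ replaced by $0$, because $(a_{rt}^2)$ is positive semidefinite and $a_{rt}^4\le a_{rt}^2$. Thus
$$\mathbb E_\mu Z=\delta,\quad\mathrm{Var}_\mu Z\le4\delta\sqrt V+2V,\qquad\mathbb E_\mu U=V,\quad\mathrm{Var}_\mu U\le4V^{3/2}+2V.\tag{3}$$

**Lower bound in total variation.** We may assume $\varepsilon\ge1$. Let $E=\{Z\le-\varepsilon^2/2,\ U\le\varepsilon^3\}$. By (2), $\mathsf B(E)\ge1-25/\varepsilon$.

If $V\ge2\varepsilon^3$, Chebyshev's inequality for $U$ gives $\mathrm{Po}(\mu)(E)\le C\varepsilon^{-3/2}$. Otherwise, Chebyshev's inequality for $Z$ gives
$$\mathrm{Po}(\mu)(E)\le\frac{4\delta\sqrt V+2V}{(\delta+\varepsilon^2/2)^2}\le\frac{2\sqrt V}{\varepsilon^2}+\frac{8V}{\varepsilon^4}\le C\varepsilon^{-1/2}.$$
These bounds are uniform in $\mu$, so they pass to mixtures. This proves the total variation claim. It also proves the Hellinger claim when $\varepsilon$ exceeds an absolute constant $\varepsilon_0$.

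**Lower bound in Hellinger distance.** Let $\varepsilon\le\varepsilon_0$. Fix $L=\max\{32\cdot10^4,\,6+\varepsilon_0^2\}$, let $\tau$ be truncation to $[-L,L]$, and put
$$f=\tau(Z)+\tfrac14\min\{U,L^2\}.$$
Note that $|\tau(z)-z|\le z^2/(4L)$. We show that $\mathbb E_\mu f\ge0$ for every $\mu$.

By (3), $\mathbb E_\mu U^2\le3V^2+4V$. The Cauchy–Schwarz inequality then gives
$$\mathbb E_\mu\min\{U,L^2\}\ge\mathbb E_\mu\frac{L^2U}{L^2+U}\ge\frac{L^2V}{L^2+3V+4}\ge\tfrac18\min\{V,L^2\}.$$
It therefore suffices to prove that $\mathbb E_\mu\tau(Z)\ge-10^4\min\{V,L^2\}/L$. There are three cases.

- If $V\ge10^{-4}L^2$, this follows from $\tau\ge-L$.
- If $V<10^{-4}L^2$ and $\delta\le L$, use $\mathbb E_\mu Z^2\le3\delta^2+4V$. It gives $\mathbb E_\mu\tau(Z)\ge\delta-(3\delta^2+4V)/(4L)\ge-V/L$.
- If $V<10^{-4}L^2$ and $\delta>L$, then (3) gives $\Pr[Z<\delta/2]<1/3$. Hence $\mathbb E_\mu\tau(Z)\ge\frac23\cdot\frac L2-\frac L3=0$.

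So $\mathbb E_{\mathsf Q}f\ge0$ for all $\mathsf Q\in\mathcal C$. On the other hand, (2) gives $\mathbb E_{\mathsf B}f\le-\varepsilon^2/2$ and $\mathbb E_{\mathsf B}f^2\le C\varepsilon^2$. Writing
$$\mathsf Q-\mathsf B=(\sqrt{\mathsf Q}-\sqrt{\mathsf B})^2+2\sqrt{\mathsf B}\,(\sqrt{\mathsf Q}-\sqrt{\mathsf B}),$$
we obtain $\varepsilon^2/2\le\|f\|_\infty H^2+C\varepsilon H$, where $H=H(\mathsf B,\mathsf Q)$. Hence $H\ge c\varepsilon$. ∎

## Appendix B: Proof of Proposition 3

**Upper bounds on $d_n$.** Put $z_i=np_i$. By the Cauchy–Schwarz inequality, $\lambda_{rt}^2\le\lambda_t\sum_i\pi_r(z_i)^2\pi_t(z_i)$. Summing over $t$ gives $d_n(P)\le\sum_r\sup_i\pi_r(z_i)$.

Fix $L>0$. We have $\sup_z\pi_r(z)\le(2\pi r)^{-1/2}$, and $\pi_r(z)\le\pi_r(L)$ when $z\le L<r$. Therefore
$$d_n(P)\le\#\{i:z_i>L\}+\sqrt L+1.\tag{4}$$
This argument applies to any summable sequence $(z_i)$. The choice $L=n^{2/3}$ proves the upper bound in part 1, and $L=n^{2/(2+s)}$ proves the one in part 2.

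**Lower bounds on $d_n$.** Suppose that $\sqrt{z_1},\dots,\sqrt{z_k}$ are all at least $5$ and are at least $5$ apart. Then the sets $I_a=\{r:|\sqrt r-\sqrt{z_a}|\le2\}$, for $a\le k$, are disjoint and exclude $0$. A Poisson variable $X$ with mean $z$ satisfies $\mathbb E(\sqrt X-\sqrt z)^2\le1$, so $\sum_{r\in I_a}\pi_r(z_a)\ge3/4$.

Let $b_a=\sum_{r\in I_a}\lambda_r$. The inequalities of Cauchy–Schwarz and Jensen give
$$d_n(P)\ge\sum_{a\le k}\frac{\big(\sum_{r,t\in I_a}\lambda_{rt}\big)^2}{b_a^2}\ge\Big(\frac34\Big)^4\frac{k^3}{(\sum_ab_a)^2}.$$

For part 1, take $k=\lfloor(n/25)^{1/3}\rfloor$ symbols with probabilities proportional to $1,4,\dots,k^2$. The separation condition holds, and $\sum_ab_a\le k$.

For part 2, the separation condition holds with $k=\lfloor cn^{1/(2+s)}\rfloor$. Every element of every $I_a$ is at least $z_k/4$. Markov's inequality therefore gives $\sum_ab_a\le\sum_i\min\{1,4z_i/z_k\}\le Ck$.

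**The stable prior.** We have $\mathsf Q_\sigma=\mathrm{Po}(\lambda^*/J)$, where
$$\lambda_r^*=\int_0^\infty\pi_r\big(nx^{-s}/\zeta(s)\big)\,\mathrm dx=\sigma\Big(\frac n{\zeta(s)}\Big)^{\sigma}\frac{\Gamma(r-\sigma)}{r!}\asymp n^\sigma r^{-1-\sigma}.$$
The sum $\lambda_r$ differs from this integral by at most the total variation of the function $\pi_r$, which is at most $r^{-1/2}$. Also $\sum_{r>L}\lambda_r\le\sum_i\min\{1,z_i/L\}\le C(n/L)^\sigma$. With $L=n^{2/(2+s)}$,
$$\sum_r\big(\sqrt{\lambda_r}-\sqrt{\lambda_r^*}\big)^2\le\sum_{r\le L}\frac1{r\lambda_r^*}+\sum_{r>L}(\lambda_r+\lambda_r^*)\le Cn^{1/(2+s)}.$$
Finally, $H(\mathrm{Po}(\mu),\mathrm{Po}(\mu'))^2\le\sum_r(\sqrt{\mu_r}-\sqrt{\mu'_r})^2$. Theorem 2 and the triangle inequality complete the proof. ∎

## Appendix C: Proof of the upper bounds in Theorem 4

Consider any random collection of weighted symbols, possibly with a diffuse part, whose total weight $T$ lies in $(0,\infty)$. Let $\mathbf M_j$ be the profile of $j$ tokens sampled from the normalized weights. Let $\mathbf M(u)$ be the profile when the number of tokens is Poisson with mean $uT$. Since $\int_0^\infty\pi_j(uT)\,\mathrm du/u=1/j$,
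$$\frac1j\Pr[\mathbf M_j=\mathbf m]=\int_0^\infty\Pr[\mathbf M(u)=\mathbf m]\,\frac{\mathrm du}u\qquad\text{whenever }|\mathbf m|=j\ge1.\tag{5}$$
This is the latent variable identity used by James et al. (2009).

We also use that the total variation distance between the laws of $\mathbf M_j$ under two models is nondecreasing in $j$. This holds because deleting a uniformly chosen token turns $\mathbf M_{j+1}$ into a copy of $\mathbf M_j$.

**Fixing the scale.** The bucket contains $\xi_i$ symbols of weight $p_i$. The CRM with Lévy measure $q\rho_P$ contains $\eta_i$ such symbols, where the $\eta_i$ are i.i.d. Poisson$(q)$. Couple each pair $(\xi_i,\eta_i)$ maximally, independently over $i$. Then $\Pr[\xi_i\ne\eta_i]\le q^2$, and $\xi_i=0$ implies $\eta_i=0$.

Let $i_1$ be the first index with $\xi_i=1$, so that $\mathbb Ei_1=J$. At a cost of at most $q$ in total variation, replace $\eta_{i_1}$ by $1$. Now condition on $i_1$ and rescale the weights to
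$$w_i=\frac{p_i}{p_{i_1}+q\sum_{j>i_1}p_j}.$$
Fix $\gamma\in(0,1]$, and let $K$ be the number of indices $i>i_1$ with $w_i>\gamma$. At a further cost of at most $q^2K$, replace $\xi_i$ by $\eta_i$ for these indices.

The two resulting conditional models both have $\mathbb ET=1$. They differ only in the multiplicities of weights at most $\gamma$. Let $\mathsf P_u$ and $\mathsf Q_u$ be their laws of $\mathbf M(u)$. Adding the common independent part does not increase the Hellinger distance, so Proposition 1 and (4) give
$$H(\mathsf P_u,\mathsf Q_u)\le5q\,(1+\sqrt{u\gamma})^{1/2}.\tag{6}$$

**Removing the Poisson sample size.** Put $w=w_{i_1}\le1$. For $i>i_1$ and $\theta>0$, concavity gives
$$1-e^{-\theta w_i}\ge\frac{w_i}w(1-e^{-\theta w})\ge\frac{\theta w_i}{1+\theta w}.$$
So in both models, for $\theta\ge1$,
$$\mathbb Ee^{-\theta T}\le\exp\Big\{-\theta w-\frac{\theta(1-w)}{1+\theta w}\Big\}\le e^{-\sqrt\theta/3}.$$
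For the last step, use the first term in the exponent if $w\ge1/(2\sqrt\theta)$, and the second term otherwise.

Let $E=\{m\le|\mathbf m|<2m\}$. By Markov's inequality, $\mathsf P_u(E)$ and $\mathsf Q_u(E)$ are at most $u/m$. They are also at most $e^2\,\mathbb Ee^{-|\mathbf M(u)|/m}\le e^2\,\mathbb Ee^{-uT/(2m)}$. Hence
$$\mathsf P_u(E)+\mathsf Q_u(E)\le C\min\{u/m,\ e^{-c\sqrt{u/m}}\}.\tag{7}$$

Let $t_j$ be the total variation distance between the two conditional laws of $\mathbf M_j$. By monotonicity, (5) and the Cauchy–Schwarz inequality,
$$2t_m\log2\le\sum_{j=m}^{2m-1}\frac{2t_j}j\le\int_0^\infty H(\mathsf P_u,\mathsf Q_u)\sqrt{2\mathsf P_u(E)+2\mathsf Q_u(E)}\;\frac{\mathrm du}u .$$
By (6) and (7), the integral is at most $Cq(1+m\gamma)^{1/4}$. Averaging over $i_1$, the distance between the two original laws is at most
$$q+q^2\,\mathbb EK+Cq(1+m\gamma)^{1/4}.$$

For any $P$ we have $K\le1/(q\gamma)$, and $\gamma=m^{-1/5}$ proves part 1. For $\mathcal Z_s$ we have $w_i\le(i_1/i)^s$, so $\mathbb EK\le J\gamma^{-1/s}$. The choice $\gamma=m^{-s/(4+s)}$ proves the upper bound in part 3. ∎

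## Appendix D: Proof of the lower bounds in Theorem 4

We construct a bounded statistic that compares numbers of near ties among the frequencies. After averaging over the sample size, its mean is nonnegative under every hNCRM and negative for the bucket. The use of ties goes back to the birthday argument of Diaconis and Freedman (1980).

**Parameters.** Let $A\ge1$ and $\kappa\ge4$ be integers. Until $A$ is fixed at the end, the constants depend on neither. Put
$$k=A\kappa^2,\qquad D=360k,\qquad R=2Dk .$$
We treat the two cases together, using unnormalized weights $w_i=w(i)$ and the following notation.

| | $w(x)$ | $\sigma$ | $\bar m$ | $\ell(u)$ | $u_0$ |
|---|---|---|---|---|---|
| Zipf | $x^{-s}$ | $1/s$ | $\lceil R\kappa^s\rceil$ | $\sigma(u/R)^\sigma$ | $0$ |
| Geometric | $e^{-x/(J\kappa)}$ | $0$ | $24R\kappa$ | $J\kappa$ | $4R$ |

We assume $3\bar m\le m$. In the geometric case we also assume $J\ge8$ and $\kappa\ge3\log J$.

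**The statistic.** Split the integers in $[R,2R)$ into $k$ consecutive bins $I_1,\dots,I_k$, each of length $2D$. On this range define
$$c_r=\frac{r!\,\Gamma(R-\sigma)}{R!\,\Gamma(r-\sigma)},$$
which is increasing in $r$ and lies in $[1,4]$. Let $\Psi_a(r)$ equal $c_r$ on the first half of $I_a$, $-c_r$ on the second half, and $0$ elsewhere.

Let $\phi(\mathbf m)$ be the indicator that $\bar m\le|\mathbf m|\le2\bar m$ and that no bin contains the frequencies of two symbols. Define
$$F(\mathbf m)=\sum_{a\le k}\sum_{r,t}\Psi_a(r)\Psi_a(t)\,m_r(m_t-\mathbf 1_{r=t})\,\phi(\mathbf m-e_r-e_t).$$
If $F(\mathbf m)\ne0$, then one bin holds two or three symbols and every other bin holds at most one. Hence $|F|\le96$. Since $4R\le\bar m$, the function $F$ vanishes unless $\bar m\le|\mathbf m|\le3\bar m$. By (5), in any model,
$$\mathcal I:=\sum_{j=\bar m}^{3\bar m}\frac1j\,\mathbb EF(\mathbf M_j)=\int_0^\infty\mathbb EF(\mathbf M(u))\,\frac{\mathrm du}u .$$

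For an hNCRM, $\mathbf M(u)$ has a law $\mathrm{Po}(\mu)$. Mecke's formula (Last and Penrose, 2017, Chapter 4) gives
$$\mathbb EF(\mathbf M(u))=\mathbb E\phi(\mathbf M(u))\sum_a\Big(\sum_r\Psi_a(r)\mu_r\Big)^2\ge0 .$$
So $\mathcal I\ge0$ for every mixture of hNCRMs. From now on, $\mathcal I$ and $\mathbf M(u)$ refer to the bucket, with $T=\sum_i\xi_iw_i$. By monotonicity in the sample size,
$$\Delta_{m,J}(P)\ge-\mathcal I/576.\tag{8}$$

**Sums over symbols.** Put
$$g_a=\sum_r\Psi_a(r)\pi_r,\qquad f_a=\sum_{r\in I_a}\pi_r,\qquad\varrho(\mathrm dz)=R^\sigma z^{-1-\sigma}\mathrm dz ,$$
so that $|g_a|\le4f_a\le4$. Since $\int\pi_r\,\mathrm d\varrho=R^\sigma\Gamma(r-\sigma)/r!$, we have
$$\int g_a\,\mathrm d\varrho=0,\qquad\int f_a\,\mathrm d\varrho\le\frac Ck .$$

Let $z$ lie in the middle third of the first half of $I_a$. By Chebyshev's inequality, a Poisson$(z)$ variable leaves that half with probability at most $2R/(D/3)^2=1/10$. So $g_a(z)\ge1/2$ for such $z$, and $\int g_a^2\,\mathrm d\varrho\ge c/k$.

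The functions $g_a$, $g_a^2$, $f_a$ and $\sum_af_a$ have total variation at most $C$. This follows from $\pi_r'=\pi_{r-1}-\pi_r$ and $\int_0^\infty\pi_r(z)\,\mathrm dz=1$. For each of these functions $\varphi$, the sum $\sum_i\varphi(uw_i)$ is therefore within $C$ of $\int_0^\infty\varphi(uw(x))\,\mathrm dx$.

In the Zipf case this integral equals $\ell(u)\int\varphi\,\mathrm d\varrho$. In the geometric case it equals $\ell(u)\int_0^u\varphi\,\mathrm d\varrho$. There, for $u>u_0$, the omitted range $z>u$ contributes at most
$$16J\kappa\Pr[\mathrm{Poisson}(4R)<2R]\le16J\kappa e^{-R/2}\le16 .$$
Hence, in both cases and for $u>u_0$,
$$\Big|\sum_ig_a(uw_i)\Big|\le C,\qquad\sum_ig_a(uw_i)^2\ge\frac{c\,\ell(u)}k-C,\qquad b_a:=\sum_if_a(uw_i)\le C\Big(\frac{\ell(u)}k+1\Big).\tag{9}$$

Moreover, $\sum_ab_a\le C\ell(u)$. In the geometric case this follows from the same comparison, since $\ell\ge1$. In the Zipf case it follows from $\sum_ab_a\le\sum_i\min\{1,uw_i/R\}$. Therefore
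$$B(u):=q^2\sum_ab_a^2\le Cq^2\big(\ell(u)^2/k+\ell(u)\big).\tag{10}$$

**The mean of $F$.** Put $\omega(u)=\mathbb E\phi(\mathbf M(u))$ and $\theta(u)=\Pr[|\mathbf M(u)|\le2\bar m]$. Let $\omega_{ij}$ and $\theta_{ij}$ be the same quantities with symbols $i$ and $j$ deleted.

Both symbols miss the bucket with probability $(1-q)^2\ge1/4$, so $\theta_{ij}\le4\theta$. Deleting them can change $\phi$ only if one of them is in the bucket and the other symbols contribute at most $2\bar m$ tokens. Thus $|\omega_{ij}-\omega|\le2q\theta_{ij}\le8q\theta$. By independence and (9), for $u>u_0$,
$$\begin{aligned}\mathbb EF(\mathbf M(u))&=q^2\sum_a\sum_{i\ne j}g_a(uw_i)g_a(uw_j)\,\omega_{ij}(u)\\&\le q^2\omega(u)\big(Ck-c\,\ell(u)\big)+128\,q\,\theta(u)B(u).\end{aligned}\tag{11}$$
A union bound over pairs of symbols in a common bin also gives
$$\omega(u)\ge\Pr[\bar m\le|\mathbf M(u)|\le2\bar m]-4\theta(u)B(u).\tag{12}$$

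**Integrals over the scale.** Let $W(x)=\int_0^x\Pr[|\mathbf M(u)|\ge\bar m]\,\mathrm du/u$. We claim that there is $u_1\ge u_0$ such that
$$\int_{u_0}^\infty\theta B\,\frac{\mathrm du}u\le C\Big(\frac1A+\frac\kappa J\Big),\qquad W(u_0)\le q,\qquad W(u_1)\le\frac18,\qquad\ell(u_1)\ge cJ\kappa.\tag{13}$$
To prove this, write $\theta(u)=\Pr[X/T>u]$, where $X$ is Gamma$(2\bar m+1,1)$ and independent of the hash function. Let $i_1<i_2<\cdots$ be the indices of the symbols in the bucket.

*Zipf case.* Since $T\ge i_1^{-s}$, we have $\ell(X/T)\le(X/R)^\sigma i_1$. For $b=1,2$ it follows that
$$\int_0^\infty\theta\,\ell^b\,\frac{\mathrm du}u=\frac{\mathbb E\,\ell(X/T)^b}{b\sigma}\le C(J\kappa)^b .$$
Together with (10), this gives the first bound in (13). Next,
$$\Pr[|\mathbf M(u)|\ge\bar m]\le\mathbb E\min\{1,uT/\bar m\}\le q\sum_i\min\{1,uw_i/\bar m\}\le\frac{C\ell(u)}{J\kappa}.$$
Hence $W(u)\le C\ell(u)/(J\kappa)$. We choose $u_1$ so that this bound equals $1/8$. Also $W(u_0)=0$.

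*Geometric case.* We have $T\ge\kappa e^{-i_\kappa/(J\kappa)}$ and $\mathbb Ei_\kappa=J\kappa$. Therefore
$$\int_{4R}^\infty\theta\,\frac{\mathrm du}u=\mathbb E\log^+\frac X{4RT}\le\frac{\mathbb EX}{4R\kappa}+1\le14,$$
and (10) gives the first bound in (13).

Take $u_1=u_0$. For $u\le4R$, the inequality $q\sum_iw_i\le\kappa$ gives
$$\mathbb Ee^{|\mathbf M(u)|/(8R)}\le\mathbb Ee^{uT/(4R)}\le e^{u\kappa/(2R)}.$$
Applying Markov's inequality to $e^{|\mathbf M(u)|/(8R)}-1$ yields
$$\Pr[|\mathbf M(u)|\ge\bar m]\le\frac{u\kappa}{2R}\cdot\frac{e^{2\kappa}}{e^{3\kappa}-1}.$$
So $W(u_0)\le4\kappa e^{-\kappa}\le q\le1/8$. This proves (13).

**Conclusion.** Fix $A$ large, and then $c_0$ small, so that the first quantity in (13) is at most $1/16$ whenever $\kappa\le c_0J$. By (5), (12) and (13),
$$\int_{u_1}^\infty\omega\,\frac{\mathrm du}u\ge\log2-\frac18-\frac14\ge\frac14,\qquad\int_0^\infty\omega\,\frac{\mathrm du}u\le2 .$$
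The range $u\le u_0$ contributes at most $96W(u_0)$ to $\mathcal I$. Integrating (11) over $u>u_0$, and using that $\ell$ is nondecreasing, we get
$$\mathcal I\le\frac1J\Big(C+\frac{CA\kappa^2}J-c\kappa\Big).$$
After decreasing $c_0$ if necessary, there is a constant $\kappa_0$ such that $\mathcal I\le-c\kappa/J$ for $\kappa_0\le\kappa\le c_0J$. For such $\kappa$, (8) gives $\Delta_{m,J}(P)\ge c\kappa/J$.

Finally, let $\kappa$ be the largest integer with $\kappa\le c_0J$ and $3\bar m\le m$. In the Zipf case $\bar m\asymp\kappa^{4+s}$, so $\kappa\asymp\min\{J,m^{1/(4+s)}\}$. In the geometric case $\bar m\asymp\kappa^5$, so $\kappa\asymp\min\{J,m^{1/5}\}$. The hypotheses on $m$ and $J$ ensure that $\kappa\ge\kappa_0$, and in the geometric case that $\kappa\ge3\log J$. This proves part 2 and the lower bound in part 3. ∎

## References

Barbour, A. D. (1988). Stein's method and Poisson process convergence. *Journal of Applied Probability* 25A.

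Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95.

Beraha, M., Favaro, S. and Sesia, M. (2024). Random measure priors in Bayesian recovery from sketches. arXiv:2303.15029.

Beraha, M., Favaro, S. and Sesia, M. (2025). A smoothed-Bayesian approach to frequency recovery from sketched data. arXiv:2309.15408.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2019). Non-uniform bounds in the Poisson approximation with applications to informational distances I. *IEEE Transactions on Information Theory* 65.

Cai, D., Mitzenmacher, M. and Adams, R. P. (2018). A Bayesian nonparametric view on count-min sketch. *NeurIPS*.

Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms* 55.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability* 8.

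Dolera, E., Favaro, S. and Peluchetti, S. (2021). A Bayesian nonparametric approach to count-min sketch under power-law data streams. *AISTATS*. arXiv:2102.03743.

Dolera, E., Favaro, S. and Peluchetti, S. (2023). Learning-augmented count-min sketches via Bayesian nonparametrics. *Journal of Machine Learning Research* 24. arXiv:2102.04462.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

James, L. F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scandinavian Journal of Statistics* 36.

Kallenberg, O. (1975). Limits of compound and thinned point processes. *Journal of Applied Probability* 12.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

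Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability* 25.

Roos, B. (1999). On the rate of multivariate Poisson convergence. *Journal of Multivariate Analysis* 69.

Roos, B. (2017). Refined total variation bounds in the multivariate and compound Poisson approximation. *ALEA* 14. arXiv:1509.04167.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Starr, S., Vermesi, B. and Wei, A. (2012). About thinning invariant partition structures. arXiv:1106.0267.
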